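\documentclass[aps,pre,onecolumn,notitlepage,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\bc}{\bar\chi}
\newcommand{\dd}{\mathfrak d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Increasing the attraction radius of deep minima to almost $N/2$:\\ approximate recovery in the Sherrington--Kirkpatrick model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider binary minimization of a quadratic functional with a Gaussian Sherrington--Kirkpatrick matrix and no external field. For all fixed $\varepsilon,\delta>0$ we prove the existence of an iteration, using a bounded number of matrix--vector products, that has the following property with probability tending to one as $N\to\infty$. From all but an exponentially small fraction of the configurations at any given Hamming distance up to $(1-\varepsilon)N/2$ from the global minimum, it ends within distance $\delta N$ of that minimum. The same holds simultaneously for every configuration of nearly maximal depth. The radius $N/2$ cannot be exceeded. We also compute the limiting depth of these configurations after the matrix is raised to any fixed power. The proofs use the recent theorem that the zero-temperature Parisi measure has full support.
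\end{abstract}

\maketitle

\section{Introduction}

Local search is the usual way to minimize a quadratic functional of $N$ binary variables, and its success depends on the attraction areas of the deep minima. Karandashev and Kryzhanovsky \cite{KK} proposed to enlarge these areas deliberately. They ran the Hopfield descent \cite{Hopfield} first with a power of the matrix and then with the matrix itself, and observed a large gain in the probability of reaching the global minimum. Their aim was to increase the attraction radius of this minimum and of the minima of comparable depth. How far can the radius be increased? It cannot exceed $N/2$, since $S$ and $-S$ have the same depth and a configuration at distance $N/2$ is equally far from both.

The goal of this paper is to show that, for the Sherrington--Kirkpatrick (SK) matrix, any radius $(1-\varepsilon)N/2$ is attainable with $O(N^2)$ operations. Attraction is meant up to an arbitrarily small fixed fraction of wrong spins, and for all but an exponentially small fraction of the starting points. For example, if a random $49\%$ of the spins of the global minimum are reversed, the matrix can be used to reduce the error to $1\%$.

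Large attraction radii are known for associative memories at low load \cite{KP}, where the matrix is built from the patterns to be retrieved. In the SK matrix nothing has been stored. At any fixed depth below the maximum it has exponentially many nearly orthogonal configurations \cite{CHL}. The algorithms of Montanari \cite{Montanari}, of El Alaoui, Montanari and Sellke \cite{AMS}, and their refinement \cite{Herman} find some configuration of nearly maximal depth, but are not known to approach a prescribed one. Optimization with a noisy copy of the optimum has also been studied for arbitrary matrices \cite{CohenAddad,GMM}. Those guarantees concern the value of the functional and not the position of the optimum. For the SK matrix and small $\varepsilon$, the additive loss in \cite{GMM} exceeds the optimal value.

We change the dynamics as well as the surface: multiplications by the matrix alternate with nonlinear operations on single spins, as in approximate message passing \cite{AMP}. In many inference problems such iterations stall although the signal is determined by the data \cite{Antenucci}. The main point of the proof is that here a sufficiently rich iteration cannot stall. We rely on the full support of the zero-temperature Parisi measure, proved in a recent preprint of H.-B.~Chen \cite{Chen} following the work of Lopatto \cite{Lopatto}; see also \cite{OpenAI}.

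Section II states the result, and Section III collects the facts about the Parisi solution that we need. Section IV reduces the iteration to a model with one spin. Section V validates the algorithm in that model. Section VI treats random starts and matrix powers. The reduction of Section IV is proved in the Appendix.

\section{The search algorithm and its attraction radius}

Let $T$ be a symmetric $N\times N$ matrix whose entries on and above the diagonal are independent centered Gaussians, of variance $1/N$ off the diagonal and $2/N$ on it. Setting the diagonal to zero changes $T$ by $o(1)$ in the operator norm $\|T\|$ and affects none of the results. For vectors we use the normalized product and norm
\[
\ip{x}{x'}=\frac1N\sum_i x_ix_i',\qquad |x|^2=\ip xx .
\]
We minimize $-H(S)$ over $S\in\{\pm1\}^N$, where $H(S)=\frac12\ip S{TS}$ is the \emph{depth} of $S$. The maximal depth converges to a constant $e_*\approx0.763$. We call $S$ \emph{$\eta$-deep} if $H(S)\ge e_*-\eta$. For each fixed $\eta>0$ the global minimum is $\eta$-deep with high probability, that is, with probability tending to one as $N\to\infty$.

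Starting from a configuration $y$, the algorithm computes
\begin{equation}\label{amp}
f^k=f_k(y,h^1,\dots,h^{k-1}),\qquad h^k=Tf^k-\sum_{j<k}b_{kj}f^j ,\qquad k=1,2,\dots
\end{equation}
The functions $f_k:\{\pm1\}\times\R^{k-1}\to\R$ are smooth with bounded derivatives and act on each coordinate separately. They and the numbers $b_{kj}$ do not depend on $N$ or $T$. The output is the sign of the last vector $f^k$.

\begin{theorem}\label{main}
For all $\varepsilon,\delta\in(0,1)$ there are $\eta,c>0$ and a deterministic map $\mathcal A_T:\{\pm1\}^N\to\{\pm1\}^N$ such that the following holds with high probability. For every $\eta$-deep $S$ and every integer $0\le r\le(1-\varepsilon)N/2$, all but a fraction $e^{-cN}$ of the configurations $y$ at Hamming distance $r$ from $S$ satisfy
\[
\operatorname{dist}\bigl(\mathcal A_T(y),S\bigr)\le\delta N .
\]
The map uses the value $H(y)$ to select one of finitely many finite iterations \eqref{amp}, which depend only on $\varepsilon$ and $\delta$. It therefore takes $O_{\varepsilon,\delta}(N^2)$ arithmetic operations and scalar function evaluations.
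\end{theorem}

\section{Basic relations}

For a nondecreasing integrable $\gamma:[0,1)\to[0,\infty)$ let $\Phi$ solve
\[
\partial_t\Phi+\tfrac12\bigl(\partial_x^2\Phi+\gamma(\partial_x\Phi)^2\bigr)=0,\qquad\Phi(1,x)=|x|,
\]
and put $\mathcal P(\gamma)=\Phi(0,0)-\frac12\int_0^1t\gamma\,dt$. This functional is continuous in $L^1$, and $e_*=\min\mathcal P$ \cite{AC}. From now on $\gamma$ is its unique minimizer \cite{CHL}. By \cite[Theorem 1.3]{Chen}, \emph{$\gamma$ is continuous and strictly increasing on $[0,1)$}.

Put $u=\partial_x\Phi$. For a standard Brownian motion $W$ define
\begin{equation}\label{sde}
dX_t=\gamma(t)m_t\,dt+dW_t,\quad X_0=0,\qquad m_t=u(t,X_t),\qquad\chi_t=\partial_xu(t,X_t).
\end{equation}
We use the following facts from \cite[Section 2]{CHL} and \cite[Section 3.1]{Chen}. For $t<1$ we have $|u|<1$ and $\partial_xu>0$. All $x$-derivatives of $u$ are continuous and bounded on $[0,t_*]\times\R$ for each $t_*<1$. Moreover,
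\begin{equation}\label{ito}
dm_t=\chi_t\,dW_t,\qquad d\chi_t=-\gamma\chi_t^2\,dt+\partial_x^2u(t,X_t)\,dW_t,\qquad \E m_t^2=t .
\end{equation}
The last identity holds on the support of $d\gamma$, and hence for all $t$.

We draw some consequences, writing $\|\cdot\|_p$ for the $L^p$ norm of a random variable. First, $\E\chi_t^2=1$, and $\sigma=m_1$ takes the values $\pm1$. Since $\E|\sigma-m_t|=1-\E\sigma m_t$,
\begin{equation}\label{end}
\E|\sigma-m_t|=1-t,\qquad\|\sigma-m_t\|_p\le2(1-t)^{1/p}.
\end{equation}
Next, $\bc_t=\E\chi_t$ satisfies $\bc_t'=-\gamma(t)$. By \eqref{end} with $p=10/9$,
\[
\int_t^1\bc_\tau\,d\tau=\E(\sigma-m_t)(W_1-W_t)\le C(1-t)^{7/5}.
\]
It follows that
\begin{equation}\label{growth}
\bc_t=\int_t^1\gamma,\qquad\gamma(t)\le C(1-t)^{-3/5},\qquad\int_0^1(1-t)^{2/3}\,d\gamma(t)<\infty .
\end{equation}
For a square-integrable variable $f$ put $c_f(t)=\frac d{dt}\E[fm_t]$. Then $f^\perp=f-\int c_f\,dm$ is orthogonal to every $m_t$. The Burkholder inequality on dyadic intervals near $1$, with \eqref{end} and \eqref{growth}, shows that $\int_0^1\gamma\psi\,dm$ converges in $L^{3/2}$ for bounded deterministic $\psi$, with norm at most $C\sup|\psi|$. Taking $\psi=\operatorname{sgn}c_f$ gives
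\begin{equation}\label{L3}
\int_0^1\gamma|c_f|\,dt\le C\|f\|_3 .
\end{equation}

\section{Reduction to one spin}

Fix an overlap $a\in(0,1]$ and functions $f_k$. Let the scalar $y=\pm1$ have conditional mean $a\sigma$ given $W$. Define recursively
\begin{equation}\label{se}
F_k=f_k(y,Y_1,\dots,Y_{k-1}),\qquad c_k=c_{F_k},\qquad Y_k=\int_0^1c_k\,dX+Z_k .
\end{equation}
Here $(Z_k)$ is a centered Gaussian sequence, independent of $(W,y)$, with $\E Z_jZ_k=\E F_j^\perp F_k^\perp$. By \eqref{L3}, all these variables are well defined and have all moments. In \eqref{amp} we take
\[
b_{kj}=\E\,\partial_{Y_j}f_k(y,Y_1,\dots,Y_{k-1}).
\]

\begin{theorem}\label{SE}
Fix $k$, $\delta>0$, and a function $\Theta$ with $|\Theta(x)-\Theta(x')|\le C(1+|x|+|x'|)|x-x'|$. There is $\eta>0$ such that, with high probability, every $\eta$-deep $S$ satisfies
\begin{equation}\label{disc}
\Bigl|\E_y\frac1N\sum_i\Theta(S_i,y_i,h_i^1,\dots,h_i^k)-\E\Theta(\sigma,y,Y_1,\dots,Y_k)\Bigr|\le\delta .
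\end{equation}
Under $\E_y$ the starting spins $y_i$ are independent with means $aS_i$.
\end{theorem}

The proof is in the Appendix. For $a=1$ and $f_1=y$ the theorem says that the local fields $TS$ are distributed as $X_1$, in agreement with the replica calculation \cite{SD}. The ordinary state evolution theorem \cite{AMP} does not apply directly, because the start depends on $T$ through $S$.

We need an integration by parts formula for the model \eqref{se}. Extend $F_k^\perp\mapsto Z_k$ to a linear isometry, and write $Z_f$ for the image of $f^\perp$. For $f$ in the $L^3$-closed span $\mathcal L$ of all $F_k$ and $m_t$, put $Y_f=\int c_f\,dX+Z_f$. By \eqref{L3} this map is continuous from $L^3$ to every $L^p$. Note that $Y_{F_k}=Y_k$ and $Y_{m_t}=X_t$.

\begin{lemma}\label{shift}
Let $e$ belong to the $L^2$-closure of $\mathcal L$, and put $\varphi(t)=\E[em_t]$. Let $\Psi$ be a smooth function of $y,Y_{g_1},\dots,Y_{g_n}$ with bounded derivatives, where $g_i\in\mathcal L$. Then
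\begin{equation}\label{ibp}
\sum_i\E[eg_i]\,\E[\partial_i\Psi]=\E\Bigl[\Psi\Bigl(\int_0^1\varphi'\,dW+Z_e-\int_0^1\gamma\varphi\,dm\Bigr)\Bigr].
\end{equation}
\end{lemma}

\begin{proof}
Stop the integrals in $Y_{g_i}$ at $t_*<1$, and average $\Psi$ over $y$, whose mean given $Z$ and $(W_t)_{t\le t_*}$ is $am_{t_*}$. On $[0,t_*]$ the process $X+\lambda\varphi$ solves \eqref{sde} driven by
\[
W+\lambda\int(\varphi'-\gamma\chi\varphi)\,dt+O(\lambda^2).
\]
At the same time shift each $Z_g$ by $\lambda\E[e^\perp g^\perp]$. Differentiating the Girsanov formula at $\lambda=0$ gives the stopped version of \eqref{ibp}, with one extra term from the derivative of $am_{t_*}$. That term is $O(\|\chi_{t_*}\|_{3/2})$. It vanishes as $t_*\to1$, because $\|\chi_{t_*}\|_1\to0$ and $\|\chi_{t_*}\|_2=1$. The other terms converge by Section III.
\end{proof}

Take $\Psi=F_k$ and $e=\int\varphi'dm$ with $\varphi'$ arbitrary. Writing $w_k(t)=\frac d{dt}\E[F_kW_t]$, we obtain
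\begin{equation}\label{wk}
w_k(t)-\sum_{j<k}b_{kj}c_j(t)=\int_t^1\gamma c_k .
\end{equation}

\section{Validation of the algorithm}

\subsection{The iteration cannot stall}

\begin{theorem}\label{nostall}
For every $a\in(0,1]$ there are functions $f_k$ such that $\inf_k\E(F_k-\sigma)^2=0$.
\end{theorem}

The idea is to give the iteration everything that it can ever compute, and to consider the last time $q$ up to which it knows the martingale $m$. We show that it must know $m$ slightly beyond $q$.

\begin{proof}
For each $j\ge0$ take a countable family of smooth compactly supported functions that is uniformly dense in $C_c(\{\pm1\}\times\R^j)$. Arrange all of them in one sequence $f_k$, with functions of $j$ real arguments placed at indices $k>j$. Let $\cF$ be the $\sigma$-field generated by $y,Y_1,Y_2,\dots$. The $F_k$ are dense in $L^3(\cF)$. Hence $Y_f$ is $\cF$-measurable for every $f\in L^3(\cF)$, and it is enough to prove that $\sigma$ is $\cF$-measurable. Suppose it is not.

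\emph{Step 1: conditional integration by parts.}
Write $\Pi=\E[\,\cdot\,|\cF]$, $G^\circ=G-\Pi G$ and $v_t=m_t^\circ$. Let $q$ be the largest time such that $v_t=0$ on $[0,q]$. Then $q<1$. Since $u(t,\cdot)$ is injective, $X_q$ and $\chi_q$ are $\cF$-measurable. For a deterministic or random function $h$ on $[q,1]$ put
\[
\nu(h)=\gamma(q)h(1)+\int_q^1\bigl(h(1)-h(t)\bigr)\,d\gamma(t),\qquad \Lambda=\int_q^1\gamma\,dm .
\]
By \eqref{end} and \eqref{growth}, all such integrals below converge absolutely in $L^{3/2}$. Integration by parts gives $\nu(m)=\Lambda+\gamma(q)m_q$, and so $\nu(v)=\Lambda^\circ$.

For $s\in(q,1]$ let $\varphi_s(t)=\E[v_sm_t]=\E[v_sv_t]$. It vanishes on $[0,q]$, and $|\varphi_s(1)-\varphi_s(t)|\le2(1-t)$. Apply Lemma~\ref{shift} with $e=v_s$. Since $\E[v_sF_k]=0$, a factor depending on $y,Y_1,\dots,Y_k$ is not differentiated. Thus \eqref{ibp} holds conditionally on $\cF$. Taking $\Psi=1$, the bracket in \eqref{ibp} has conditional mean zero. It equals $X_s-Y_{\Pi m_s}-\nu(\varphi_sm)$, and hence also $X_s^\circ-\nu(\varphi_sv)$. Therefore
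\begin{equation}\label{cibp}
\E[D_s\Psi]=\E\bigl[\Psi\,\bigl(X_s^\circ-\nu(\varphi_sv)\bigr)\bigr],\qquad D_s\Psi=\sum_t\varphi_s(t)\frac{\partial\Psi}{\partial X_t}.
\end{equation}
Here $\Psi$ may be any bounded smooth function of finitely many $X_t$, with bounded derivatives, that depends also on $\cF$-measurable parameters. Indeed, under the conditional law the identity holds almost surely for a countable dense family of functions, and hence for all of them.

We use the case $s=1$ to control $\Lambda$, for which Section III gives only an $L^{3/2}$ bound. Put $g=\E v_1^2>0$ and $r=\varphi_1/g$, so that $|1-r(t)|\le C(1-t)$. Then \eqref{cibp} reads
\begin{equation}\label{reg}
\E[\Psi\Lambda^\circ]=\E[\Psi V]-g^{-1}\E[D_1\Psi],\qquad V=X_1^\circ/g-\nu\bigl((r-1)v\bigr),
\end{equation}
and $V$ has all moments. So does $\Pi\Lambda$. To see this, split $\Lambda=\int\gamma r\,dm+\int_q^1\gamma(1-r)\,dm$. The first term has the same conditional mean as a Gaussian variable, because the bracket in \eqref{ibp} has conditional mean zero. The second term has a bounded integrand.

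\emph{Step 2: an equation for the error.}
By the definition of $q$ there is a sequence $s\downarrow q$ along which $d=\E v_s^2>0$. All limits below are along this sequence, and the constants do not depend on $s$. Write
\[
\varphi=\varphi_s,\quad\alpha=\varphi(1),\quad\psi=\varphi-\alpha,\quad\xi=X_s^\circ,\quad P=\nu(\psi v)=-\int_q^1\psi v\,d\gamma,\quad R=\nu(\varphi v)=\alpha\Lambda^\circ+P .
\]
Then $D_s\xi=d$ and $D_1\xi=\alpha$. By the Cauchy--Schwarz inequality, $\psi(t)^2\le d(1-t)$.

Let $G(x)=u(s,\Pi X_s+x)$, and let $\E'$ average over an independent standard Gaussian $z$. As in Stein's method, put
\[
\tau(x)=\int_0^1\E'G'\bigl(bx+\sqrt{(1-b^2)d}\,z\bigr)\,db .
\]
Differentiating $\E'G(bx+\sqrt{(1-b^2)d}\,z)$ in $b$ gives $x\tau(x)-d\,\tau'(x)=G(x)-\E'G(\sqrt d\,z)$. From now on $\tau$ and its derivatives are evaluated at $\xi$. They are uniformly bounded, and $\tau>0$. Since $d\le s-q$ and $\xi=(X_s-X_q)^\circ$, we have $\tau\to\chi_q$ in every $L^p$. The last identity and its derivative give
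\begin{equation}\label{stein}
(\xi\tau-d\,\tau')^\circ=v_s,\qquad\tau+\xi\tau'-d\,\tau''=\chi_s .
\end{equation}
Apply \eqref{cibp} to $\Psi=\tau v_t$ and use the first relation in \eqref{stein}. The result is
\begin{equation}\label{err}
\kappa(t)\varphi(t)=\E[\tau v_tR],\qquad\kappa(t)=1-\E[\tau\chi_t].
\end{equation}
This extends to $t=1$ by continuity, with $\kappa(1)=1$.

\emph{Step 3: a quadratic identity.}
Define $\rho$ by the first of the following equations. The second is then \eqref{err}:
\begin{equation}\label{two}
\kappa(t)=\E[\tau v_t\Lambda^\circ]+\rho(t),\qquad\kappa(t)\psi(t)=\E[\tau v_tP]-\alpha\rho(t).
\end{equation}
By \eqref{reg},
\[
\rho(t)=1-(1-r(t))\E[\tau\chi_t]-\E[\tau v_tV]+(\alpha/g)\E[\tau'v_t].
\]
So $|\rho(1)-\rho(t)|\le C(1-t)^{2/3}$, and $\nu(\rho)$ is defined.

Apply $\nu(\psi\,\cdot)$ to the first equation in \eqref{two} and $\nu$ to the second. Both left sides are $\nu(\kappa\psi)$, and both right sides contain $\E[\tau P\Lambda^\circ]$. Hence $\nu(\psi\rho)=-\alpha\nu(\rho)$. Now apply $\nu(\psi\,\cdot)$ to the second equation. As $\psi(1)=0$, we obtain
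\begin{equation}\label{sos}
\E[\tau P^2]+\alpha^2\nu(\rho)+\int_q^1\kappa\psi^2\,d\gamma=0 .
\end{equation}

\emph{Step 4: the role of the start.}
By \eqref{ito},
\[
1-\E[\chi_q\chi_t]=\E\Bigl[\chi_q\int_q^t\gamma\chi^2\Bigr]=\E[\chi_qm_t\Lambda].
\]
Since $\chi_q$ is $\cF$-measurable, it follows that $\rho(t)\to\E[\chi_q(m_t\Lambda-v_t\Lambda^\circ)]=\E[\chi_qm_t\,\Pi\Lambda]$. Dominated convergence and $\E[\chi_qm_q\Lambda]=0$ give
\[
\nu(\rho)\to\Delta=\E[\chi_q(\Pi\Lambda)^2].
\]
This limit is strictly positive, because $\chi_q>0$ and $\E[y\,\Pi\Lambda]=a\E[\sigma\Lambda]=a\bc_q>0$. This is the only place where $a>0$ is used.

So \eqref{sos} gives $\int\kappa\psi^2d\gamma\le0$ for $s$ close to $q$. Also $\int\psi^2d\gamma\le Cd$, and $\kappa$ converges uniformly to
\[
\kappa_0(t)=\tfrac12\E(\chi_t-\chi_q)^2\ge\tfrac12(\bc_q-\bc_t)^2 .
\]
Hence $\int\kappa_0\psi^2d\gamma=o(d)$. The function $\kappa_0$ is bounded below on $[q+\zeta,1)$ for each $\zeta>0$. The interval $[q,q+\zeta]$ contributes at most $(\gamma(q+\zeta)-\gamma(q))d$ to $\int\psi^2d\gamma$. Therefore
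\begin{equation}\label{small}
\int_q^1\psi^2\,d\gamma=o(d).
\end{equation}

\emph{Step 5: the negative part of $\kappa$.}
We have $2\kappa(t)=\E(\tau-\chi_t)^2-(\E\tau^2-1)$. Multiply the second relation in \eqref{stein} by $\tau$, and use \eqref{cibp} with $\Psi=\tau\tau'$:
\[
\E\tau^2+d\,\E\tau'^2+\E[\tau\tau'R]=\E[\tau\chi_s]\le\tfrac12(1+\E\tau^2).
\]
Put $Q=\E[\tau P^2]+\alpha^2$. By \eqref{reg}, $|\E[\tau\tau'R]|\le C\|\tau'\|_2\sqrt Q+C\alpha^2$. Maximizing over the value of $\|\tau'\|_2$ gives $\E\tau^2-1\le CQ/d$. Insert this in \eqref{sos} and use \eqref{small}:
\[
\E[\tau P^2]+\frac\Delta2\alpha^2+\frac12\int_q^1\E(\tau-\chi_t)^2\,\psi(t)^2\,d\gamma(t)\le o(1)\,Q .
\]
For $s$ close to $q$ this forces $Q=0$, so that $\alpha=0$ and the integral vanishes. As $d\gamma$ has full support, $(\E\tau-\bc_t)\psi(t)=0$ for all $t\in[q,1]$. As $\bc$ is strictly decreasing and $\psi$ is continuous, $\psi=0$ on $[q,1]$. Then $d=\varphi(s)=\alpha+\psi(s)=0$, a contradiction.
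\end{proof}

\subsection{Proof of Theorem~\ref{main}}

For each $a\in[\varepsilon,1]$, Theorems~\ref{SE} and \ref{nostall} provide a finite iteration and $\eta_a>0$ with the following property. With high probability, for every $\eta_a$-deep $S$, the error
\[
\ell_a(y)=\frac1N\sum_i|f^k_i-S_i|
\]
has mean at most $\delta/4$ when the $y_i$ are independent with means $aS_i$. This error bounds the fraction of wrong signs in the output. When $\|T\|\le3$, it is Lipschitz in $y$ for the norm $|\cdot|$, with a constant independent of $N$.

Now let $y$ be uniform at distance $r$ from $S$, and put $a'=1-2r/N$. This $y$ can be coupled to the independent one with a mean fraction $|a-a'|/2+o(1)$ of disagreements. So there is a neighborhood $U_a$ of $a$ such that $\E\ell_a\le\delta/2$ whenever $a'\in U_a$. The set $\{\ell_a\le3\delta/4\}$ then has measure at least $1/3$. By concentration of measure on the Hamming sphere and the Lipschitz property, $\ell_a\le\delta$ outside a set of measure $e^{-cN}$.

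Cover $[\varepsilon,1]$ by finitely many $U_a$. The mean of $H(y)$ is $a'^2H(S)+o(1)$, and $H(y)$ concentrates in the same way. If $\eta$ is small, $H(y)/e_*$ therefore determines $a'$ to any prescribed accuracy, outside an exponentially small set. Take this accuracy smaller than half a Lebesgue number of the cover. Then $H(y)$ selects a set $U_a$ that contains $a'$, and we run the corresponding iteration. \qed

\section{Random starts and matrix powers}

\subsection{The probability of hitting the global minimum}

\begin{corollary}
For every $\theta>0$ there are $\eta>0$ and a randomized search with $O_\theta(N^2)$ operations such that, with high probability over $T$, one run outputs each $\eta$-deep configuration with probability at least $e^{-\theta N}$. In particular, this holds for the exact global minimum.
\end{corollary}

\begin{proof}
Apply $\mathcal A_T$ to a uniformly random start, and then reverse each spin independently with probability $\delta<1/2$. The start lies at distance $\lfloor(1-\varepsilon)N/2\rfloor$ from $S$ with probability $e^{-O(\varepsilon^2)N}$. A given set of at most $\delta N$ errors is corrected exactly with probability at least $[\delta^\delta(1-\delta)^{1-\delta}]^N$. Take $\varepsilon$ and $\delta$ small.
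\end{proof}

\subsection{The deepening of the minima}

Let $p_0=1$, $p_1=\lambda$ and $p_{k+1}=\lambda p_k-p_{k-1}$. These Chebyshev polynomials are orthonormal for the semicircle law $\rho_{\rm sc}$ on $[-2,2]$.

\begin{corollary}
For every fixed polynomial $p$, in probability and uniformly over $\eta$-deep $S$, as $N\to\infty$ and then $\eta\to0$,
\[
\ip S{p(T)S}\to\int p\,w\,d\rho_{\rm sc},\qquad w(\lambda)=\int_0^1\frac{1-\bc_t^2}{(1-\lambda\bc_t+\bc_t^2)^2}\,dt .
\]
\end{corollary}

\begin{proof}
Take $a=1$, $f^1=y$ and $f^{k+1}=h^k$, so that $h^k=p_k(T)S$. By \eqref{se}, $c_1=1$ and $c_{k+1}=\bc\,c_k+\int_t^1\gamma c_k$. Hence $c_{k+1}=(k+1)\bc^{\,k}$, and Theorem~\ref{SE} gives
\[
\ip S{p_k(T)S}\to(k+1)\int_0^1\bc_t^{\,k}\,dt .
\]
Finally, $\bc_t<\bc_0=1$ for $t>0$, and $\sum_k(k+1)x^kp_k(\lambda)=(1-x^2)/(1-\lambda x+x^2)^2$ for $0\le x<1$.
\end{proof}

For the squared matrix with its diagonal removed, the limit is $3\int\bc_t^2\,dt$. The estimate in \cite[Section V]{KK}, which treats the remainder of the matrix as independent of the minimum, corresponds to $4(\int\bc_t\,dt)^2$. The projections of SK states on the eigenvectors of the matrix were studied nonrigorously in \cite{DS}.

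The corollary also shows what is gained by the nonlinear steps in \eqref{amp}. Write the start as $aS$ plus independent centered noise of variance $1-a^2$. For a fixed polynomial $p\neq0$, the squared cosine of the angle between $S$ and $p(T)y$ tends to
\[
\frac{a^2(\int pw\,d\rho_{\rm sc})^2}{\int p^2(a^2w+1-a^2)\,d\rho_{\rm sc}}\le\int\frac{a^2w^2}{a^2w+1-a^2}\,d\rho_{\rm sc}.
\]
The right side does not depend on $p$, and it tends to zero with $a$ by dominated convergence.

\section{Discussion}

Let us summarize the procedure. The depth of the start reveals its overlap with the target. A bounded number of multiplications by $T$, separated by operations on single spins, then raises any fixed positive overlap to nearly one. In this sense the SK matrix acts as an associative memory for all of its nearly deepest configurations.

The result has several limits. It recovers a minimum up to $\delta N$ spins, and we do not know whether the remaining errors can be removed in polynomial time. The proof of Theorem~\ref{nostall} gives no bound on the number of steps in terms of $\varepsilon$ and $\delta$. The iteration is not a descent on one fixed quadratic surface, so we make no claim about the radius of the double descent of \cite{KK}. Finally, the argument concerns Gaussian SK matrices in zero field and does not cover the Edwards--Anderson model.

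\appendix*
\section{The landscape around a deep minimum}

Here we prove Theorem~\ref{SE}. A deep configuration that violates \eqref{disc} is shown to generate a whole tree of such configurations. A branch of this tree solves a chain of Thouless--Anderson--Palmer (TAP) equations. A counting argument then shows that no such chain can violate \eqref{disc}. Notation introduced in a proof is local to it.

For $S\in[-1,1]^N$ let $\dd(T,S)$ be the left side of \eqref{disc}, with $T$ replaced by its Frobenius projection on the convex set $\{\|T\|\le8\}$. On that set,
\begin{equation}\label{lip}
|\dd(T,S)-\dd(T',S')|\le C\|T-T'\|+C|S-S'|^{1/2}.
\end{equation}
This follows by induction in \eqref{amp}, after writing $y_i=\operatorname{sgn}(aS_i+U_i)$ with $U_i$ uniform on $[-1,1]$. In particular $\dd$ is Lipschitz in the Frobenius norm of $T$, so Gaussian concentration applies to it.

\subsection{Trees of deep configurations}

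For words $I,I'\in\{1,\dots,K\}^L$ let $|I\wedge I'|$ be the length of their common prefix. A \emph{$(K,L,\omega)$-tree} is a family of $\omega$-deep configurations $S^I$ such that $\bigl|\ip{S^I}{S^{I'}}-|I\wedge I'|/L\bigr|\le\omega$ for all $I,I'$.

\begin{lemma}\label{trees}
Suppose Theorem~\ref{SE} fails for some $\delta$. Then, along a subsequence of $N$ and for all $K,L,\omega$, the set $\{S:\dd(T,S)\ge\delta/2\}$ contains a $(K,L,\omega)$-tree with high probability.
\end{lemma}

\begin{proof}
The variable $\max_S\min\{H(S)-e_*,\dd(T,S)-\delta\}$ concentrates. So along a subsequence there is, with high probability, an $o(1)$-deep $S$ with $\dd(T,S)\ge\delta-o(1)$.

Write $T=\sqrt{1-\zeta}\,T'+\sqrt\zeta\,T''$ with independent copies $T',T''$, and let $H',H''$ be their depths. Let $A=\{S:\dd(T',S)\ge3\delta/4\}$, replaced by the whole cube if it is empty. For small $\zeta$, \eqref{lip} shows that with high probability $A$ contains the configuration just found and lies in $\{\dd(T,\cdot)\ge\delta/2\}$. Thus $\E\max_AH\to e_*$.

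We apply Guerra's interpolation on $A$, conditionally on $T'$. Take a nondecreasing step function $\gamma_0$ with $\gamma_0(0-)=0$ and $\gamma_0(1)=\beta$. For $0\le s\le\zeta$ let $H_s=\sqrt{1-\zeta}\,H'+\sqrt{\zeta-s}\,H''$. Let $\Psi(t,z)$, $z\in\R^N$, solve
\[
\partial_t\Psi+\frac s2\sum_i\bigl(\partial_i^2\Psi+\gamma_0(\partial_i\Psi)^2\bigr)=0,\qquad
\Psi(1,z)=\frac1\beta\log\sum_{S\in A}e^{\beta N(H_s(S)+\ip zS)} .
\]
Run the diffusion $dz=s\gamma_0\nabla\Psi\,dt+\sqrt s\,dB$ from $0$, and draw $S$ from the Gibbs measure at $z_1$. Under $\E_{s,t}$, two such samples $S,S'$ share the matrices and the path of $B$ up to time $t$, and are otherwise independent. For $p(s)=\E\Psi(0,0)/N$, Guerra's sum rule \cite{Guerra} states that
\begin{equation}\label{guerra}
p'(s)=\frac12\int_0^1t\gamma_0\,dt+\frac14\int_{[0,1]}\E_{s,t}\bigl(\ip S{S'}-t\bigr)^2\,d\gamma_0(t).
\end{equation}
It is proved by Gaussian integration by parts in $T''$ and $B$, and holds for arbitrary fixed weights on the cube.

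We have $p(0)\ge e_*-o(1)$. To bound $p(\zeta)$, enlarge $A$ to the whole cube and continue \eqref{guerra} up to $s=1$ with $H_s=\sqrt{1-s}\,H'$. The spins then decouple, and
\[
p(\zeta)\le\mathcal P(\gamma_0)+\frac{\log2}\beta+\frac\zeta2\int_0^1t\gamma_0\,dt .
\]
Consequently
\[
\int_0^\zeta\!\!\int\E_{s,t}\bigl(\ip S{S'}-t\bigr)^2d\gamma_0(t)\,ds\le4\Bigl(\mathcal P(\gamma_0)-e_*+\frac{\log2}\beta\Bigr)+o(1).
\]
The right side is arbitrarily small if $\gamma_0$ is close to $\gamma$ in $L^1$ and $\beta$ is large. Take $\zeta<1/L$. The $d\gamma_0$-mass of each interval $(j/L,j/L+\zeta)$, $0\le j<L$, stays bounded below, because $\gamma$ is strictly increasing. So there are one $s$ and times $t_j$ in these intervals with $\E_{s,t_j}(\ip S{S'}-t_j)^2\le\zeta^2$.

Let the diffusion split into $K$ independent copies at each $t_j$, and draw one configuration $S^I$ at each leaf. The overlaps have the required values up to $2\zeta$ in the mean. A Gibbs sample maximizes $H_s+\ip{z_1}\cdot$ on $A$ up to $\beta^{-1}\log2$ in the mean, and $\E|z_1|+\E\max|H_s-H|\le C\sqrt\zeta$. Hence $\E[\max H-H(S^I)]\le C\sqrt\zeta$ for large $\beta$ and $N$. Let $\zeta\to0$ and use Markov's inequality.
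\end{proof}

\subsection{From trees to chains of TAP solutions}

\begin{lemma}\label{gordon}
Fix $p$ and $C$. With high probability, uniformly over $U_1,\dots,U_p\in\R^N$ with $|U_l|\le C$,
\begin{equation}\label{gord}
\sum_l\ip{U_l}{TU_l}\le2\max\E\sum_lU_l(i)Z_l+o(1).
\end{equation}
The maximum is over couplings of a uniform index $i\in\{1,\dots,N\}$ with a centered Gaussian vector $Z$ of covariance $Q=(\ip{U_l}{U_{l'}})$.
\end{lemma}

\begin{proof}
Fix $U$, and let $\pi$ range over permutations of the $N$ coordinates. Compare the processes $\sum_l\ip{\pi U_l}{T\pi U_l}$ and $2\sum_l\ip{\pi U_l}{z_l}$, where $z$ has independent $\mathcal N(0,Q)$ rows. Let $Q'$ be the matrix of overlaps between $\pi U$ and $\pi'U$. The variance of the increment of the second process exceeds that of the first by $4\|Q-Q'\|_F^2/N$. The Sudakov--Fernique inequality therefore compares their expected maxima. The empirical law of the rows of $z$ approaches $\mathcal N(0,Q)$ in the quadratic Wasserstein distance $\mathcal W_2$. With Gaussian concentration, this proves \eqref{gord} on the orbit of $U$, to any fixed accuracy, with probability $1-e^{-cN}$.

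Tuples of bounded norm with entries on a fixed grid form only $e^{o(N)}$ orbits. Both sides of \eqref{gord} are uniformly continuous in $U$ when $\|T\|\le3$. A union bound and refinement of the grid finish the proof.
\end{proof}

Fix $0=t_0<t_1<\dots<t_n<1$, and write $\bc_j=\bc_{t_j}$. For $x=(x_1,\dots,x_n)$ with $x_j\in\R^N$ put
\[
M_j=u(t_j,x_j),\qquad\Xi_j=x_j+\bc_jM_j .
\]
We call $x$ an \emph{$\omega$-chain} if the empirical law of its rows is within $\omega$ of the law of $(X_{t_j})_{j\le n}$ in $\mathcal W_2$, and $|TM_j-\Xi_j|\le\omega$ for all $j$. The equations $TM_j=\Xi_j$ are the generalized TAP equations for ancestor states \cite{CPS}. The next proof adapts the bound on the mean depth of a tree due to Huang and Sellke \cite{HS}, and uses the case of near equality.

\begin{lemma}\label{chains}
Let $T=T_N$ be deterministic matrices of bounded norm that satisfy \eqref{gord} for all $p$ and $C$. Suppose that for all $K,L,\omega$ the sets $A_N$ contain $(K,L,\omega)$-trees when $N$ is large. Then for every $\omega>0$ and all large $N$ there are $S\in A_N$ and an $\omega$-chain with $|S-M_n|^2\le1-t_n+\omega$.
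\end{lemma}

\begin{proof}
Take trees whose errors tend to zero with $N$. We let $N\to\infty$, then $K\to\infty$, then $L\to\infty$. Let $\mu^I_t$ be the average of $S^{I'}$ over the words $I'$ that share their first $\lfloor Lt\rfloor$ letters with $I$. Regard $\mu_t=\mu_t^I(i)$ and $S=\mu_1$ as random variables, with $I$ and $i$ uniform and independent. Then $\E\mu_t\mu_{t'}=\min(t,t')+o(1)$.

\emph{The law of a branch.}
Take any coupling of $i$ with a Gaussian array $(Z^I)$ of covariance $\ip{S^I}{S^{I'}}$, with the random word $I$ independent of both. Write $Z=Z^I$. Up to $o(1)$, the array is a branching random walk with independent $\mathcal N(0,1/L)$ steps. Fill in the steps along $I$ with independent Brownian bridges. This gives a process $B$ that is a Brownian motion given $I$, with $B_1=Z+o(1)$.

Given $i$, all steps of the walk and the first $j-1$ letters of $I$, the $j$th step is a uniform draw from $K$ Gaussian samples. A quantile coupling replaces it, at a cost $o(1)$ in $L^2$, by a Gaussian independent of these data. So, up to $o(1)$ in the uniform norm, $B$ is also a Brownian motion in a filtration to which $\mu$ is adapted.

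Put $X_t'=B_t+\int_0^t\gamma\mu$. It\^o's formula for $\Phi(t,X'_t)$, as in \cite[Eq.~(8)]{AC}, gives
\[
\E|X_1'|-\frac12\int_0^1\gamma\,\E\mu_t^2\,dt+\frac12\int_0^1\gamma\,\E\bigl(u(t,X_t')-\mu_t\bigr)^2dt=\Phi(0,0)+o(1).
\]
Since $|X_1'|\ge SX_1'$, we get
\begin{equation}\label{sat}
\E[SZ]+\frac12\int_0^1\gamma\,\E\bigl(u(t,X_t')-\mu_t\bigr)^2dt\le e_*+o(1).
\end{equation}
Suppose that $\E[SZ]\to e_*$, and let $X,m$ solve \eqref{sde} driven by $B$. The integral in \eqref{sat} tends to zero. By Gronwall's inequality, $X'-X\to0$ on each $[0,t_*]$ with $t_*<1$. Since $\gamma>0$ on $(0,1)$, and the increments of both $\mu$ and $m$ have variance $|t-t'|+o(1)$, we conclude that
\begin{equation}\label{law}
\E(\mu_t-m_t)^2\to0\quad\text{uniformly in }t\in[0,1].
\end{equation}
Couplings with $\E[SZ]\to e_*$ exist, by \eqref{gord} applied to the leaves.

\emph{The TAP equations.}
Fix $t=t_j$. Choose a bounded Lipschitz function $g$ such that $g(m_t)$ is close to $X_t$ in $L^2$, and put
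\[
x^I=g(\mu_t^I),\qquad r^I=T\mu_t^I-x^I-\bc_t\mu_t^I .
\]
Apply \eqref{gord} to the vectors $S^I+\lambda r^I$ with $\lambda>0$. By conditional sampling, write the resulting Gaussian array as $Z^I+\lambda\tilde Z^I$, where $(Z,\tilde Z)$ is Gaussian and its covariance is the Gram matrix of $(S,r)$. Both $r^I$ and $\tilde Z^I$ depend only on the first $\lfloor Lt\rfloor$ letters. Averaging over $I$ therefore gives
\[
e_*+\lambda\,\E_I\ip{r^I}{T\mu_t^I}\le\E[SZ]+\lambda\,\E[rB_t+\mu_t\tilde Z]+C_g\lambda^2+o(1).
\]
By \eqref{sat} we may cancel $e_*$ against $\E[SZ]$ and divide by $\lambda$. We now let $\lambda\to0$, after the previous limits. The same inequality shows that $\E[SZ]\to e_*$, so \eqref{law} holds for this coupling too.

Given $I$, the pair $(B,\tilde Z)$ is Gaussian, with $\E[B_\tau\tilde Z\,|\,I]=\ip{\mu^I_\tau}{r^I}+o(1)$. The projection of $m_t$ on linear functionals of $B$ is $\int_0^t\bc\,dB=\bc_tB_t+\int_0^t\gamma B$. Hence
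\[
\E[\mu_t\tilde Z]=\E\Bigl[r\Bigl(\bc_t\mu_t+\int_0^t\gamma\mu\Bigr)\Bigr]+o(1).
\]
Since $B_t+\int_0^t\gamma\mu=X_t+o(1)$, we obtain $\E r^2\le\E[r(X_t-x)]+o(1)$. Thus $\|r\|_2\le\|X_t-g(m_t)\|_2+o(1)$, which is as small as we wish.

Do this for each $t_j$, and choose a word $I$ for which all the errors are small. Given $I$, the process $X$ has exactly the law \eqref{sde}. So the vectors $x^I$ form the required chain, with $S=S^I$.
\end{proof}

\subsection{Counting the chains}

We show that the expected number of chains has an exponent that tends to zero with the mesh. Any property that is exponentially unlikely for a planted chain then holds for no chain at all. This transfer principle comes from random constraint satisfaction \cite{ACO}. The count is a smoothed form of the Kac--Rice calculation for TAP solutions \cite{count}. Boursier \cite{Boursier} studied the count conditional on a chain of ancestors, and found a lower bound on its exponent that vanishes at the equilibrium level. Here we need an upper bound for the entire chain.

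\begin{lemma}\label{typical}
Let $\delta>0$. If $1-t_n$ and all $\delta_j=t_j-t_{j-1}$ are small enough, there is $\omega>0$ such that, with high probability, every $\omega$-chain satisfies $\dd(T,M_n)<\delta$.
\end{lemma}

\begin{proof}
Write $\Delta M_j=M_j-M_{j-1}$, and similarly for $x$ and $\Xi$, with $x_0=M_0=\Xi_0=0$. Let $[\,\cdot\,]_j$ be the average over $[t_{j-1},t_j]$. In the scalar model, $d(X+\bc m)=dW+\bc\,dm$. So, as $\omega\to0$, increments with different indices become orthogonal, and
\begin{equation}\label{gram}
|\Delta M_j|^2\to\delta_j,\qquad\ip{\Delta M_j}{\Delta\Xi_j}\to2\delta_j[\bc]_j,\qquad|\Delta\Xi_j|^2\to\delta_j(1+3[\bc^2]_j).
\end{equation}

\emph{Step 1: a planted chain.}
We claim that there is $c>0$, independent of the partition, with the following property for fine partitions, small $\omega_1$ and large $N$. For every fixed $x$, on the event that $x$ is an $\omega_1$-chain,
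\begin{equation}\label{planted}
\mathbb P\bigl(\dd(T,M_n)\ge\delta/2\ \big|\ TM_1,\dots,TM_n\bigr)\le e^{-cN}.
\end{equation}
Let $P$ be the projection on the span of the $M_j$. Under this conditioning,
\[
T=TP+PT(1-P)+(1-P)\tilde T(1-P),
\]
where the first two terms are known and $\tilde T$ is an independent copy of the unconditioned matrix. By \eqref{gram} and $\bc\le1$, we have $\|T\|\le7$ with high probability. The Lipschitz constant in \eqref{lip} does not depend on the partition. So it suffices to prove that the conditional mean of $\dd(T,M_n)$ tends to zero along any sequence with $N\to\infty$ and $\omega_1\to0$, followed by refinement of the partition.

Match the rows of $x$ with an independent sample of $N$ copies of $(W,y)$, so that $|x_j-X_{t_j}|\to0$. Scalar variables now also denote the corresponding vectors. Since $|M_n-\sigma|^2\to1-t_n$, we may use $\sigma$ and the sampled start $y$ in place of $M_n$ and its start. Define
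\[
\tilde h^k=z^k+\int c_k\,dX,\qquad \tilde f^k=f_k(y,\tilde h^1,\dots,\tilde h^{k-1}),\qquad g^k=\tilde f^k-\int c_k\,dm,
\]
\[
z^k=\tilde Tg^k-\sum_{j<k}b_{kj}g^j .
\]
This is a message passing iteration with Lipschitz nonlinearities and side information independent of $\tilde T$. The state evolution theorem \cite{AMP} says that the empirical law of the side information and of $z^1,\dots,z^k$ converges in $\mathcal W_2$. In the limit, the $z^j$ are centered Gaussian, independent of the side information, with covariance $\lim\ip{g^j}{g^l}$. This is exactly the model \eqref{se}.

It remains to check that $\tilde h^k$ satisfies \eqref{amp} up to a vanishing error, denoted by $\approx$. Approximating $c_k$ in $L^2$ by step functions gives
\[
T\int c_k\,dm\approx\int c_k\,(dW+\bc\,dm).
\]
The vectors $g^k$ and $\tilde Tg^k$ are asymptotically orthogonal to all $M_j$, so $Tg^k\approx\tilde Tg^k+PTg^k$. Also
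\[
PTg^k\approx\sum_j\frac{\ip{\Delta\Xi_j}{g^k}}{\delta_j}\,\Delta M_j\approx\int(w_k-\bc\,c_k)\,dm .
\]
Adding these relations and using \eqref{wk},
\[
T\tilde f^k-\sum_{j<k}b_{kj}\tilde f^j\approx z^k+\int c_k\,dW+\int\Bigl(\int_t^1\gamma c_k\Bigr)dm_t=\tilde h^k .
\]
By induction $h^k\approx\tilde h^k$, which proves \eqref{planted}.

\emph{Step 2: the first moment.}
Let $\phi_\rho$ be the density of independent $\mathcal N(0,\rho^2)$ entries on $\R^{N\times n}$, and put
\[
\mathcal Z=\int\phi_\rho(TM-\Xi)\,\mathbf 1\{x\text{ is an }\omega_1\text{-chain},\ \dd(T,M_n)\ge\delta/2\}\,dx .
\]
We use the following Gaussian formula. Let $U_1,\dots,U_n$ be orthonormal, let $V_j$ have bounded norms, and suppose that $\ip{U_j}{V_l}$ is symmetric in $j,l$. The density at $V$ of $TU$ plus a small independent Gaussian noise is
\begin{equation}\label{dens}
(2\pi)^{-nN/2}\exp\Bigl\{-\frac N2\Bigl(\sum_j|V_j|^2-\frac12\sum_{j,l}\ip{U_j}{V_l}^2+o(1)\Bigr)\Bigr\},
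\end{equation}
where $N\to\infty$ first and the noise then tends to zero. Indeed, the part of $TU$ orthogonal to the $U_j$ is standard Gaussian. The symmetric matrix $G=(\ip{U_j}{TU_l})$ is independent of it, with density proportional to $e^{-N\operatorname{tr}G^2/4}$. If $\ip{U_j}{V_l}$ is only nearly symmetric, \eqref{dens} remains an upper bound.

Apply this to the orthonormalized increments $\Delta M_j$. By \eqref{gram}, the contribution of level $j$ to $N^{-1}\log\E\phi_\rho(TM-\Xi)$ is at most
\[
-\tfrac12\log(2\pi\delta_j)-\tfrac12\bigl(1+3[\bc^2]_j-2[\bc]_j^2\bigr)+o(1)
\]
as $\rho,\omega_1\to0$.

Next we bound the volume of the admissible $x$. The triangular change of variables to $\Delta x_j-(\bc_{j-1}-\bc_j)M_{j-1}$ preserves volume. Put $\theta_t=\bc_t-\bc_j$ on $[t_{j-1},t_j]$. In the scalar model the new variable equals $\int_{t_{j-1}}^{t_j}(dW+\theta\,dm)$, of variance $\delta_j(1+2\bc_j[\theta]_j+3[\theta^2]_j)$. The formula for the volume of a ball bounds the contribution of level $j$ by
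\[
\tfrac12\log(2\pi e\delta_j)+\bc_j[\theta]_j+\tfrac32[\theta^2]_j+o(1).
\]
The two contributions add up to $[\theta]_j^2-\bc_j^2/2+o(1)$. Moreover $\sum_j[\theta]_j^2\le\sum_j(\bc_{j-1}-\bc_j)^2$, which is below $c/4$ for a fine partition. By \eqref{planted} and Markov's inequality, for small $\omega_1$ and $\rho$, with high probability
\begin{equation}\label{upper}
\frac1N\log\mathcal Z\le-\frac12\sum_j\bc_j^2-\frac c2 .
\end{equation}

\emph{Step 3: the determinant.}
Fix $j$ and write $\bc=\bc_j$. Let $D$ be diagonal with entries in $[0,C]$, with $N^{-1}\operatorname{tr}D=\bc+O(\omega)$ and $N^{-1}\operatorname{tr}D^2=1+O(\omega)$. For $b>0$ put
\[
J=1+(\bc-T)D,\qquad\mathcal D=\tfrac12\log\det(J^{\mathsf T}J+b^2).
\]
Writing the determinant as a Gaussian integral, $\E e^{-\mathcal D}$ is the integral over $z\in\R^N$ of $e^{-Nb^2|z|^2/2}$ times the density at $z+\bc Dz$ of $TDz$ plus standard Gaussian noise. Restrict $z$ to the typical set of independent $\mathcal N(0,R)$ coordinates, whose volume is $(2\pi eR)^{N/2}e^{o(N)}$. On this set
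\[
|Dz|^2\approx R,\qquad|z+\bc Dz|^2\approx R(1+3\bc^2),\qquad\ip{Dz}{z+\bc Dz}\approx2R\bc .
\]
After scaling by $\sqrt R$, formula \eqref{dens} with $n=1$ gives
\[
N^{-1}\log\E e^{-\mathcal D}\ge-\tfrac12\bc^2-\tfrac12b^2R-o(1),
\]
where the error vanishes as $R\to\infty$ and $\omega\to0$.

The gradient of $\mathcal D$ in $J$ has operator norm at most $1/(2b)$. So $\mathcal D$ is an $O(1/b)$-Lipschitz function of standard Gaussians. Hence $\E\mathcal D\le-\log\E e^{-\mathcal D}+O_b(1)$, and deviations of $\mathcal D$ of order $N$ have probability $e^{-c'N^2}$. A union bound over a grid of $e^{O(N)}$ matrices $D$ is therefore harmless. Choose $R$ large, and then $b$ and $\omega$ small. With high probability, simultaneously for all admissible $D$,
\begin{equation}\label{det}
\frac{\mathcal D}N\le\frac{\bc_j^2}2+\frac c{8n}.
\end{equation}

\emph{Step 4: the weight of one chain.}
Suppose that $x$ is an $\omega$-chain with $\dd(T,M_n)\ge\delta$, and that $\|T\|\le3$. The Jacobian of $\Xi_j-TM_j$ in $x_j$ is the matrix $J_j$ of Step 3, with $D=\operatorname{diag}\partial_xu(t_j,x_j)$. Add to $x_j$ the vector $\rho(J_j^{\mathsf T}J_j+b^2)^{-1/2}z_j$, where $z_j$ is standard Gaussian. Each coordinate of this vector has variance at most $\rho^2/b^2$. So with probability at least $1/2$ over the $z_j$, all $|z_j|\le2$ and the new residuals have norms at most
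\[
\rho|z_j|+\omega+C\rho^2/b^2 .
\]
Choose $\rho$ small in terms of $b$, $\omega_1$ and $\delta$, and then $\omega\ll\rho$. The perturbed point is then an $\omega_1$-chain with $\dd\ge\delta/2$. The density of the perturbation is $\phi_\rho(\rho z)\prod_je^{\mathcal D_j}$. Dividing the integrand of $\mathcal Z$ by this density and using \eqref{det}, we find
\[
\frac1N\log\mathcal Z\ge-\frac12\sum_j\bc_j^2-\frac c4 .
\]
This contradicts \eqref{upper}. So with high probability there is no such chain.
\end{proof}

\subsection{Proof of Theorem~\ref{SE}}

Suppose the theorem fails for some $\delta$. Choose a partition for which Lemma~\ref{typical} holds with $\delta/4$, and with $C(1-t_n)^{1/4}<\delta/8$ for the constant in \eqref{lip}. By a diagonal choice there is a deterministic sequence of matrices of norm at most $3$ that satisfies the conclusions of Lemmas~\ref{trees}, \ref{gordon} and \ref{typical}. For arbitrarily small $\omega$, Lemma~\ref{chains} gives a configuration $S$ with $\dd(T,S)\ge\delta/2$ and an $\omega$-chain with $|S-M_n|^2\le1-t_n+\omega$. By \eqref{lip}, $\dd(T,M_n)>\delta/4$. This contradicts Lemma~\ref{typical}. \qed

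\end{document}
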